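\documentclass[a4paper,11pt]{article}
\usepackage[left=3.25cm,right=3.25cm,top=4cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\OO}{\mathcal O}
\newcommand{\EE}{\mathcal E}
\newcommand{\TT}{\mathcal T}
\DeclareMathOperator{\disc}{disc}

\begin{document}

\title{Piecewise Linear Valued Constraint Satisfaction with Few Variables: Arity Two versus Arity Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sum of piecewise linear cost functions with $d$ variables and input length $n$ can be minimised in time $n^{d+O(1)}$ by visiting every face of a hyperplane arrangement. We ask whether small arity allows a smaller exponent, and find a threshold between arity two and arity three. For binary cost functions we decide feasibility in expected time $n^{0.97d+O(1)}$. If the binary cost functions are piecewise constant, or their pieces are described by homogeneous constraints, or by difference constraints, we compute the infimum and decide whether it is attained in expected time $n^{(1-\delta)d+O(1)}$, for an absolute constant $\delta>0$. For ternary cost functions, the Strong Exponential Time Hypothesis implies that even feasibility requires exponent $(1-o(1))d$.
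\end{abstract}

\section{Introduction}

In a \emph{valued constraint satisfaction problem} (\emph{VCSP}) one has to minimise a sum of cost functions, each applied to some of the variables. With \emph{piecewise linear} (\emph{PL}) cost functions over the rationals, this framework contains linear programming, disjunctive programming, and many scheduling problems. It is NP-hard in general, but Bodirsky, Mamino, and Viola~\cite{BMV} showed that it is tractable for every fixed number $d$ of variables. The $k$ linear constraints that describe the pieces cut $\Q^d$ into at most $\sum_{i\le d}2^i\binom ki=O(k^d)$ faces, and their algorithm solves linear programs on each face. On inputs of length $n$ this takes time $n^{d+O(1)}$.

That algorithm makes no use of the \emph{arity} of the cost functions, although in typical VCSPs each of them sees only two or three variables. Small arity does not reduce the number of faces: unary cost functions already produce $n^{d-o(1)}$ of them. Does it allow us to skip most of the faces?

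Over a finite domain of size $n$, binary constraints can be solved in time $n^{\omega d/3+O(1)}$, where $\omega<2.38$ is the exponent of matrix multiplication~\cite{CW}. One splits the variables into three parts and looks for a triangle of compatible partial assignments \cite{NP,Wil05}. This does not carry over directly to $\Q$. With constraints $x_{i+1}-x_i\in A_i$, a \emph{single} variable can have $n^{d-o(1)}$ candidate values. Moreover, if the tight constraints form a cycle, then the value of every variable depends on the choices made in all three parts. Binary disjunctive constraints have been studied at length in temporal reasoning \cite{DMP,DJOO}, but even there we know of no algorithm with exponent $cd+O(1)$ for a constant $c<1$.

The closest lower bounds concern PL objectives from machine learning. The Exponential Time Hypothesis gives exponent $\Omega(d)$ for the verification of ReLU networks~\cite{FGHS}. For linear classification, Munteanu, Omlor, and Phillips~\cite{MOP} obtain exponent about $d/2$ from the $k$-SUM conjecture, and about $d$ from a conjecture on affine degeneracy. Their cost functions may depend on all $d$ variables.

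In this paper we show that the answer changes between arity two and arity three. For arity two we save a constant fraction of the exponent (Theorem~\ref{thm:two}). We do so for the feasibility of all binary instances, and for the full optimisation problem in three classes of instances. These classes include separable PL objectives under arbitrary binary PL constraints, the binary piecewise linear homogeneous cost functions of~\cite{BMV18}, and all sums $\sum f_i(x_i)+\sum f_{ij}(x_i-x_j)$ of PL functions. For arity three no such saving is possible under the Strong Exponential Time Hypothesis (Theorem~\ref{thm:three}), so the exponent of~\cite{BMV} is asymptotically optimal.

The algorithm splits the \emph{equations} that define a vertex of the arrangement into three parts, each of which passes only one number to the others. This leaves a problem about planes in $\Q^3$, whatever $d$ is. To solve it we combine geometric partitions with matrix multiplication, as Chan~\cite{Chan} did for shortest paths. For optimisation we also use the recent algorithm for thin matrix products of Alman and Vassilevska Williams~\cite{AVW}, through a sampling argument modelled on that of Chan, Vassilevska Williams, and Xu~\cite{CVX}.

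The lower bound evaluates a Boolean formula by a sequence of ternary linear steps in which each group of Boolean variables is read only once. The idea of packing bit vectors into integers and enumerating the acceptable results is due to Williams~\cite{Wil18} and Chen~\cite{Chen}. Saha, Xu, and Ye~\cite{SXY}, building on OpenAI's disproof of the unit distance conjecture, made it work in constant dimension by means of number fields. Their packing lemma is bilinear. We need one of higher degree, and prove it using real embeddings as coordinates, in the spirit of Lenstra's number field codes~\cite{Len86}.

\section{Preliminaries}

We use the setting of~\cite{BMV} and write $[k]$ for $\{1,\dots,k\}$.

\begin{definition}
A \emph{PL cost function} $f\colon\Q^r\to\Q\cup\{+\infty\}$ is given by finitely many pairwise disjoint \emph{pieces}, with an affine function for each. A piece is given by a list of \emph{linear constraints}, that is, equations and weak or strict inequalities. The value outside the pieces is $+\infty$. We call $f$ a \emph{step function} if it is constant on each piece.
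\end{definition}

\begin{definition}
An \emph{instance} is a sum $\phi$ of PL cost functions applied to variables among $x_1,\dots,x_d$. Its \emph{arity} is the largest number of distinct variables in a summand. It is \emph{feasible} if $\phi(x)<+\infty$ for some $x\in\Q^d$. To \emph{solve} it means to compute $\inf\phi$ and to decide whether this value is attained.
\end{definition}

Coefficients are written in binary, and $n\ge d$ denotes the length of the instance. Multiplicative constants in running times may depend on $d$, but the exponent in $n^{O(1)}$ does not. Our algorithms are Las Vegas algorithms: they are always correct, and we bound their expected time.

The first tool is the cutting lemma in its simplest form. We recall the construction, because it shows that the numbers stay short.

\begin{lemma}[Clarkson~\cite{Clarkson}; see {\cite[Section 6.5]{Mat}}]\label{lem:cut}
Fix $q$. Given $N$ points in $\Q^q$, a list of $H\ge2$ affine functions, and $\rho\ge1$, one can partition the points into $O((\rho\log H)^q)$ classes and list at most $H/\rho$ functions for each class, so that every unlisted function has constant sign on the class. This takes an expected number of $O((N+H)(\rho\log H)^q)$ operations on numbers of polynomial length.
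\end{lemma}

\begin{proof}
Enclose the points in a box and sample $c\rho\log H$ functions. Take the bottom-vertex triangulation of the arrangement of their zero sets in the box, and group the points by the relatively open simplex that contains them. No new vertices are introduced, so only $H^{O(1)}$ simplices can ever occur. A simplex on which more than $H/\rho$ functions have non-constant sign occurs with probability at most $(1-1/\rho)^{c\rho\log H}$. For a large enough constant $c$, the construction therefore succeeds with probability at least $1/2$. We check the result and repeat if necessary.
\end{proof}

\begin{theorem}[Alman and Vassilevska Williams {\cite[Theorem 3]{AVW}}]\label{thm:avw}
For every $\kappa>0$ there is $\gamma>0$ with the following property. Let $D\le N^{1/10}$, and let $X\in\Z^{N\times D}$ and $Y\in\Z^{D\times N}$ have entries of absolute value $N^{O(1)}$. After preprocessing in time $O(N^2/D^\gamma)$, any entry of $XY$ can be computed in time $O(D^\kappa)$.
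\end{theorem}

The \emph{Strong Exponential Time Hypothesis} (\emph{SETH}) states that for every $\varepsilon>0$ there is a $k$ such that no bounded-error algorithm decides $k$-SAT with $M$ variables in time $O(2^{(1-\varepsilon)M})$.

\begin{lemma}[Sparsification \cite{IPZ,CIP}]\label{lem:sparse}
For all $k$ and $\varepsilon>0$ there is a $\Delta$ such that every $k$-CNF in $M$ variables can be written, in time $2^{\varepsilon M}\mathrm{poly}(M)$, as a disjunction of at most $2^{\varepsilon M}$ $k$-CNFs in the same variables, in each of which every variable occurs in at most $\Delta$ clauses.
\end{lemma}

\begin{theorem}[Golod and Shafarevich; see~\cite{Roq}]\label{thm:gs}
There is a real quadratic field $K_0$ whose Hilbert $2$-class field tower is infinite. That is, the maximal $2$-extension $\Omega$ of $K_0$ that is unramified at all finite and infinite places has infinite degree.
\end{theorem}

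\section{PL VCSPs with Binary Cost Functions}

\begin{theorem}\label{thm:two}
There are absolute constants $\delta>0$ and $C$ such that the following holds for instances with $d$ variables and arity at most two.
\begin{enumerate}
\item Feasibility can be decided in expected time $O(n^{0.97d+C})$.
\item An instance can be solved in expected time $O(n^{(1-\delta)d+C})$ if it has one of the following properties:
\begin{itemize}
\item[\textup{(S)}] every summand with two variables is a step function;
\item[\textup{(H)}] every linear constraint with two variables has constant term zero;
\item[\textup{(D)}] every linear constraint with two variables compares a difference $x_i-x_j$ with a constant.
\end{itemize}
\end{enumerate}
\end{theorem}

Unary summands are unrestricted in all three cases. In (H) and (D), so are the affine functions on the pieces.

The proof uses three lemmas. The first disposes of strict inequalities and unbounded faces. A \emph{vertex} of a list $\EE$ of linear equations is a point that is the unique solution of some $d$ of them.

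\begin{lemma}\label{lem:vertex}
Given an instance $\phi$ of arity at most two, one can compute in time $n^{O(1)}$ a list $\EE$ of at most $8n$ equations, each with one or two variables, with the following property. Let $\mu$ be the least value of $\phi$ at a vertex of $\EE$. Then $\phi$ is feasible if and only if $\mu<+\infty$, and given $\mu$ one can solve $\phi$ in time $n^{O(1)}$.

The list contains all equations $x_i=0$, and it satisfies \textup{(H)} or \textup{(D)} if the instance does.
\end{lemma}

\begin{proof}
Consider the non-constant affine functions $p$ that occur in the constraints, together with $x_1,\dots,x_d$. A \emph{face} is a non-empty set obtained by prescribing the sign of each of them. On a face, $\phi$ is affine or identically $+\infty$. If $\inf\phi$ is finite, it is the optimum of a linear program over the closure of a face. Hence its numerator and denominator have absolute value at most $2^b$, for a known $b=n^{O(1)}$ \cite[Chapter 10]{Sch}.

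For $\eta>0$ and a face $F$, define a polytope $F_\eta$ as follows. Keep the equations of $F$, add the bounds $|x_i|\le1/\eta$, and replace each strict inequality $\pm p>0$ by $\pm p\ge\eta$. In case (H), if $p$ has two variables $x_i,x_j$ with $i<j$, use $\pm p\ge\eta^2|x_j|$ instead. This is linear because the sign of $x_j$ is prescribed. It still forces $\pm p>0$: if $x_j=0$ on $F$, then the sign of $p$ is determined by that of $x_i$. Thus $F_\eta\subseteq F$. (If both (H) and (D) hold, we choose one of them to preserve.)

Let $\EE$ consist of the equations $p=0$, the equations $p=\pm\eta$ or $p=\pm\eta^2x_j$ as appropriate, and the equations $x_i=\pm1/\eta$. There are at most $3(n+d)+2d\le8n$ of them. Every vertex of a polytope $F_\eta$ is a vertex of $\EE$.

Let $T$ be a fraction with numerator and denominator at most $2^{3b+3}$ in absolute value. If some $x\in F$ has $\phi(x)\le T$, then there is such an $x$ with $n^{O(1)}$ bits, because a solvable system of weak and strict linear inequalities has a solution of polynomial length. For a suitable $\eta=2^{-n^{O(1)}}$, independent of $F$ and $T$, this $x$ lies in $F_\eta$. The minimum of $\phi$ on $F_\eta$ is attained at a vertex, so
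\[
\mu\le T\quad\Longleftrightarrow\quad\phi(x)\le T\text{ for some }x\in\Q^d .
\]
It follows that $\mu=+\infty$ exactly if $\phi$ is infeasible, and that $\mu<-2^b$ exactly if $\inf\phi=-\infty$. Otherwise $\inf\phi$ is the only fraction with denominator at most $2^b$ in $[\mu-2^{-2b-2},\mu]$, and we find it by continued fractions. It is attained if and only if it equals $\mu$.
\end{proof}

We shall reduce the computation of $\mu$ to the following problem.

\begin{definition}
An instance of the \emph{three-plane problem}, with parameters $N$ and $s\ge2+\log N$, consists of three lists $A_1,A_2,A_3$ of at most $N$ \emph{items} each, and the following data.
\begin{itemize}
\item Each item $a\in A_j$ has a point $\xi(a)\in\Q^2$. It determines the affine function $P_a=P_j^0+\xi_1(a)P_j^1+\xi_2(a)P_j^2$ on $\Q^3$, where $P_j^0,P_j^1,P_j^2$ are given affine functions.
\item For items $a,b$ from different lists such that $P_a=P_b=0$ defines a line, there is a function $g_{ab}$ on this line. The line is divided into at most $s$ pieces, which are points or open intervals, and $g_{ab}$ is affine or $+\infty$ on each.
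\end{itemize}
All numbers have at most $s$ bits. A triple $(u,v,a)\in A_1\times A_2\times A_3$ is \emph{regular} if $P_u=P_v=P_a=0$ has a unique solution $t$. Its \emph{cost} is then $g_{uv}(t)+g_{ua}(t)+g_{va}(t)$. All other triples have cost $+\infty$.
\end{definition}

\begin{lemma}\label{lem:planes}
There is an absolute constant $\delta_0>0$ such that the following holds.
\begin{enumerate}
\item Whether some triple has finite cost can be decided in expected time $N^{2.73}s^{O(1)}$.
\item If all the functions $g_{uv}$ with $u\in A_1$ and $v\in A_2$ are step functions, then the least cost can be computed in expected time $N^{3-\delta_0}s^{O(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit factors $s^{O(1)}$ from running times. Let $J(u,v,a)$ be the determinant of the linear parts of $P_u,P_v,P_a$, so that a triple is regular exactly if $J\ne0$. By Cramer's rule, for every affine function $h$ on $\Q^3$,
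\begin{equation}\label{eq:cramer}
h(t)=J_h(u,v,a)/J(u,v,a).
\end{equation}
Here $J$ and $J_h$ are affine in each of $\xi(u),\xi(v),\xi(a)$, and $J_h$ is linear in the coefficients of $h$.

Fix $(u,v)$. By~\eqref{eq:cramer}, the signs of $O(s)$ affine functions at the point $\xi(a)$ determine whether $(u,v,a)$ is regular and, if it is, which piece of $g_{uv}$ contains $t$. Apply Lemma~\ref{lem:cut} to the points $\xi(a)$, $a\in A_3$, and to these $O(sN^2)$ functions. Then divide the classes into \emph{blocks} of at most $m$ items. We obtain at most $N/m+O(\rho^2s^2)$ blocks. For each block we have a list of $O(sN^2/\rho)$ \emph{unstable} pairs $(u,v)$. For every other pair, which we call \emph{stable}, regularity and the piece of $g_{uv}$ are the same for all $a$ in the block.

\medskip\noindent\emph{Part 1.}
Form blocks in this way in each of the three lists, with $\rho=N^{0.27}$ and $m=\lceil N^{0.46}\rceil$. This takes time $N^{2.54}$. Evaluate directly every triple in which some pair is unstable for the block of the third item. This takes time $N^3/\rho=N^{2.73}$.

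For each triple of blocks, one from each list, form a tripartite graph on their items. Join two items if they are stable for the third block, give regular triples with it, and their function is finite on the piece in question. Every triangle has finite cost, and every triple of finite cost that was not evaluated directly is a triangle. There are $N^{1.62}s^{O(1)}$ graphs, and matrix multiplication detects a triangle in each in time $O(m^{2.38})$. As $1.62+0.46\cdot2.38<2.73$, this proves Part~1.

\medskip\noindent\emph{Part 2.}
Let $q$ be the absolute constant defined below, and put
\[
m=\lfloor N^{1/(10(9q+6))}\rfloor,\qquad D=m^{9q+6}\le N^{1/10}.
\]
If $s>m$, or if $m$ is below a suitable constant, then exhaustive search is fast enough. Otherwise form blocks in $A_3$ only, with $\rho=m$. There are $O(N/m)$ of them. It suffices to process each block in expected time $N^2m^{1-c}$, for an absolute constant $c>0$.

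Fix a block. Repeating items if necessary, identify it with $[m]$. Put $c_a(u,v)=g_{ua}(t)+g_{va}(t)$ if $(u,v,a)$ is regular, and $c_a(u,v)=+\infty$ otherwise. For a stable pair, the term $g_{uv}(t)$ does not depend on $a$. So it is enough to find an $a\in[m]$ that minimises $c_a(u,v)$.

For $a,b\in[m]$ define a zero-one matrix $M_{ab}$, indexed by $A_1\times A_2$. Its entry at $(u,v)$ is $1$ if $c_a$ and $c_b$ are finite and $(c_a,a)$ is lexicographically smaller than $(c_b,b)$. Also, let $M_{a0}$ have entry $1$ where $c_a$ is finite.

\smallskip\noindent\emph{The matrices are close to thin products.}
Number the pieces of each function. Write $M_{ab}$ as a sum of at most $s^4$ zero-one matrices, called \emph{tests}, according to the numbers of the pieces of $g_{ua},g_{va},g_{ub},g_{vb}$ that contain the respective solutions. Treat $M_{a0}$ likewise. There are at most $2m^6$ tests in all.

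Fix a test. With $u$ we associate boundedly many rational numbers: the coefficients of $P_u$ and the descriptions of the chosen pieces of $g_{ua}$ and $g_{ub}$. Such a description consists of two affine functions and their required signs, which cut the piece out of its line, the affine function that gives the value, and a flag saying whether the piece exists and the value is finite. Do the same for $v$. Substitute~\eqref{eq:cramer} and clear denominators. This shows that the entry at $(u,v)$ is determined by the signs of boundedly many polynomials of bounded degree in these numbers.

Let $p(u)$ be the vector of all monomials up to that degree in the numbers associated with $u$. Then, for an absolute constant $q$, we have $p(u)\in\Q^q$, and the entry is determined by the signs at $p(u)$ of at most $q$ affine functions that depend only on $v$.

Apply Lemma~\ref{lem:cut} to these points and functions, with $\rho=m^8$. It yields $O(m^{9q})$ classes. Call $(u,v)$ \emph{exceptional} if, for some test, a function of $v$ is listed for the class of $u$. There are $O(m^6\cdot N^2/m^8)=O(N^2/m^2)$ exceptional pairs, and we can list them. At all other pairs the test agrees with a product $XY$ of inner dimension $O(m^{9q})$: the matrix $X$ indicates the class of $u$, and $Y$ holds the row of one representative of each class. Computing these factors for all tests takes time $ND$.

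By concatenating factors, for every $S\subseteq[m]$ and $b\in\{0,\dots,m\}$ the two matrices
\begin{equation}\label{eq:sums}
\sum_{a\in S}M_{ab}\qquad\text{and}\qquad\sum_{a\in S}a\,M_{ab}
\end{equation}
agree at all non-exceptional pairs with products of inner dimension $D$, whose factors have entries in $\{0,\dots,m\}$. Apply Theorem~\ref{thm:avw} with $\kappa=1/(2(9q+6))$. It gives an absolute constant $\gamma\in(0,1/2]$ such that each product can be preprocessed in time $O(N^2/m^\gamma)$ and then queried in time $O(m^{1/2})$.

\smallskip\noindent\emph{Finding the minima.}
Let $k=\lceil m^{\gamma/4}\rceil$. Put each $a\in[m]$ into a sample $R$ with probability $1/k$, and into one of $k^3$ buckets chosen uniformly, all independently. Preprocess the products~\eqref{eq:sums} for every $b\in R\cup\{0\}$ and every bucket $S$. The expected time is $O((m/k)\,k^3N^2/m^\gamma)=O(N^2m/k^2)$.

For unstable or exceptional pairs, try all $m$ items. This takes time $N^2$ in total. For any other pair $(u,v)$, evaluate $c_b$ for all $b\in R$. Let $b$ be the sampled item with finite $c_b$ and least $(c_b,b)$, or let $b=0$ if there is none. Query the two entries~\eqref{eq:sums} for each bucket, in time $O(k^3m^{1/2})=O(m/k)$. If the first entry is at most $1$ for every bucket, then the second entries name all items $a$ with $M_{ab}(u,v)=1$. We evaluate them and obtain the minimum. Otherwise we try all $m$ items.

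Let $Z$ be the number of items with $M_{ab}(u,v)=1$. If $Z\ge j$, then none of the $j$ best items was sampled. Hence $\Pr[Z\ge j]\le(1-1/k)^j$, and
\[
\mathbb E\binom Z2\le\sum_{j\ge1}(j-1)(1-1/k)^j\le k^2 .
\]
So two of these items share a bucket with probability at most $1/k$. The expected time is therefore $m/k$ per pair, and $N^2m^{1-\gamma/4}$ for the block.
\end{proof}

The last lemma provides the three parts. Let $\pi\colon[d]\to[d]$, and call the elements of $[d]$ \emph{nodes}. A \emph{child} of $i$ is a node $i'\ne i$ with $\pi(i')=i$. An \emph{exit} of a set $F$ of nodes is a node of $F$ that has a child outside $F$. We call $\pi$ \emph{acyclic} if its only cycles are fixed points.

\begin{lemma}\label{lem:split}
If $g\ge1$ and $d\ge8g$, then there are three disjoint sets of nodes, each with at least $g$ elements and at most one exit. If $\pi$ is acyclic, one of them can be chosen without an exit.
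\end{lemma}

\begin{proof}
Let $T(i)$ be the set of nodes whose forward orbit contains $i$, including $i$ itself. These sets have no exits, and any two are nested or disjoint. Call $i$ \emph{heavy} if $|T(i)|\ge g$, and \emph{light} otherwise. If three distinct sets are minimal among the $T(i)$ with $i$ heavy, we are done. Otherwise choose a node $i$ for each minimal set $T(i)$, and call these at most two nodes \emph{sources}. The heavy nodes are exactly the nodes on the orbits of the sources.

Every heavy node other than a source has a heavy child, and no node is a child of two nodes. Hence at most two nodes have more than one heavy child. Cut the orbits just before these nodes and just before the sources. This divides the heavy nodes into at most four paths $i_1,i_2,\dots$, in which $i_{l-1}$ is the only heavy child of $i_l$ for $l\ge2$.

The maximal sets $T(i)$ with $i$ light partition the light nodes. Call them \emph{bundles}. A bundle $T(i)$ has fewer than $g$ elements. Either it is closed under $\pi$, or $\pi(i)$ is heavy, in which case we say that it is attached to $\pi(i)$. For each path form the sequence
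\[
\text{bundles attached to }i_1,\quad\{i_1\},\quad\text{bundles attached to }i_2,\quad\{i_2\},\quad\dots
\]
Put the unattached bundles at the front of one sequence, or in a sequence of their own if there are no heavy nodes. In a union of consecutive terms, only the first heavy node can be an exit.

Cut each sequence greedily, from the front, into unions of between $g$ and $2g-1$ nodes, leaving fewer than $g$ nodes over. If this gave at most two sets, we would have $d<2\cdot2g+4g$. So it gives at least three.

Now let $\pi$ be acyclic. If there are no heavy nodes, none of the sets has an exit. Otherwise take a source $i$. It has no heavy child, and its sequence contains $T(i)$. So at least one set is cut from this sequence, and the first one has no exit.
\end{proof}

\begin{algorithm}[t]
\SetAlgoNoLine
\KwIn{an instance $\phi$ of arity at most two with $d\ge8$ variables, satisfying (S), (H), or (D).}
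\KwOut{$\inf\phi$, and whether it is attained.}
compute $\EE$ by Lemma~\ref{lem:vertex}\;
$g:=\lfloor d/8\rfloor$, $N:=(8n)^g$, $\mu:=+\infty$\;
\For{each $\pi\colon[d]\to[d]$, acyclic in cases \textup{(H)} and \textup{(D)}}{
 choose $F_1,F_2,F_3$ by Lemma~\ref{lem:split}, and let $F_0$ be the rest\;
 divide the selections on each of $F_1,F_2,F_3$ into lists of at most $N$ items\;
 \For{each selection on $F_0$ and each triple of lists}{
  solve the three-plane problem by Lemma~\ref{lem:planes}, and update $\mu$\;
 }
}
\Return{the answer obtained from $\mu$ by Lemma~\ref{lem:vertex}}\;
\caption{Solving binary PL VCSPs}\label{alg}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We analyse Algorithm~\ref{alg}. For feasibility we use all maps $\pi$ and Part~1 of Lemma~\ref{lem:planes}. If $d<8$, we simply try all vertices of $\EE$.

Given $\pi$, a \emph{selection} chooses for each node $i$ an equation of $\EE$ whose set of variables is $\{x_i,x_{\pi(i)}\}$. Write it as $x_i=\alpha_ix_{\pi(i)}+\beta_i$, with $\alpha_i=0$ if $\pi(i)=i$. A selection has a unique solution if and only if the product of the $\alpha_i$ along every cycle differs from $1$. Every vertex of $\EE$ is the unique solution of a selection for some $\pi$, because a non-zero term of the determinant matches the equations with the variables.

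In cases (H) and (D), acyclic maps suffice. In case (D), a cycle of length at least two has product $1$. In case (H), the variables on such a cycle vanish in the unique solution, so one equation of the cycle can be replaced by $x_i=0$.

Fix $\pi$ and the sets $F_0,\dots,F_3$, where $F_3$ has no exit if $\pi$ is acyclic. Discard every selection on a set $F_j$ that has a cycle of product $1$ inside $F_j$. Fix a selection on $F_0$. The items will be the selections on $F_1,F_2,F_3$. Introduce coordinates $t=(t_1,t_2,t_3)$, where $t_j$ stands for the variable of the exit $e_j$ of $F_j$, if there is one.

We express every variable in terms of $t$. If the orbit of $i\in F_0$ stays in $F_0$, then the fixed equations determine $x_i$. Otherwise its first node outside $F_0$ is an exit. In both cases, substitution along the orbit gives $x_i=\ell_i(t)$ for a fixed affine function $\ell_i$. Put also $\ell_{e_j}(t)=t_j$.

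Now let $i\in F_j$ with $j\ge1$, and let $a$ be a selection on $F_j$. If the orbit of $i$ leaves $F_j$, then its first node $i^*$ outside $F_j$ lies in $F_0$ or is an exit, and $i^*$ does not depend on $a$. Substitution gives
\begin{equation}\label{eq:subst}
x_i=\alpha_i(a)\,\ell_{i^*}(t)+\beta_i(a),
\end{equation}
where the two coefficients depend only on $a$. If the orbit stays in $F_j$, the same holds without the first term. Let $P_a$ be $t_j$ minus the right-hand side of~\eqref{eq:subst} for $i=e_j$, and let $\xi(a)=(\alpha_{e_j}(a),\beta_{e_j}(a))$, reading a missing coefficient as $0$. If $F_j$ has no exit, let $P_a=t_j$ and $\xi(a)=0$.

For selections $u,v,a$ on $F_1,F_2,F_3$, these formulas give a bijection between the solutions of $P_u=P_v=P_a=0$ and the solutions of the combined selection. So the regular triples are exactly the combined selections that define a vertex.

Let $g_{uv}$ be the sum of those summands of $\phi$ that have one variable in $F_1$ and one in $F_2$. Since the arity is at most two, every other summand avoids $F_2$ or avoids $F_1$. Assign it to $g_{ua}$ if it avoids $F_2$, and to $g_{va}$ otherwise. After substitution, each of the three sums depends only on $t$ and on the two items in its subscript, and it has $O(n)$ pieces on their line. We have obtained a three-plane problem with $s=n^{O(1)}$, in which the cost of a regular triple is the value of $\phi$ at its vertex. It is constructed in time $N^2n^{O(1)}$.

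In case (S), each $g_{uv}$ is a step function. In cases (H) and (D) we have $P_a=t_3$ for all $a\in A_3$. The solution $t$ then depends only on $(u,v)$, and we replace $g_{uv}$ by the constant function with the value it takes there (or by $+\infty$ if there is no unique solution). Thus Part~2 of Lemma~\ref{lem:planes} applies in all three cases.

There are at most $d^d$ maps $\pi$, and at most $(8n)^{d-3g}$ three-plane problems for each. The total expected time is $n^{d-0.27g+O(1)}$ for feasibility and $n^{d-\delta_0g+O(1)}$ for optimisation. Since $g=\lfloor d/8\rfloor$ and $0.27/8>0.03$, the theorem follows with $\delta=\delta_0/8$.
\end{proof}

\section{PL VCSPs with Ternary Cost Functions}

With one more argument per cost function the saving disappears, even if the analogues of (S) and (H) both hold.

\begin{theorem}\label{thm:three}
Assume SETH, and let $\varepsilon>0$. For all sufficiently large $d$, the feasibility of instances with $d$ variables and arity three cannot be decided in time $O(n^{(1-\varepsilon)d})$. This holds even if all costs are $0$ or $+\infty$, and all linear constraints with more than one variable have constant term zero.

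The same bound holds for deciding whether the infimum is attained, for instances of arity three whose infimum is known to be $0$.
\end{theorem}

We first show how to pack $L$ bits into an integer of $O(L)$ bits so that polynomials can be evaluated on all coordinates at once. Chinese remaindering would use $\Theta(L\log L)$ bits, which is too many when $d$ is fixed.

Take $K_0$ and $\Omega$ from Theorem~\ref{thm:gs}. A \emph{tower field} is a number field $K$ with $K_0\subseteq K\subseteq\Omega$. If its degree is $L$, then it has $L$ real embeddings $\sigma_1,\dots,\sigma_L$ and discriminant $\theta^L$, where $\theta=\sqrt{\disc K_0}$. As $\operatorname{Gal}(\Omega/K)$ is an infinite pro-$2$ group, some quadratic extension of $K$ is a tower field. By the maximality of $\Omega$, every totally real unramified quadratic extension of $K$ is a tower field.

Write $\OO_K$ for the ring of integers, $\|x\|=\max_j|\sigma_j(x)|$, and $\OO_K(B)=\{x\in\OO_K:\|x\|\le B\}$. A non-zero $x\in\OO_K$ has $\prod_j|\sigma_j(x)|\ge1$. Consequently
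\begin{equation}\label{eq:norm}
\|x\|\ge1,\qquad|\sigma_1(x)|\ge\|x\|^{-L},\qquad|\OO_K(B)|\le(2B+1)^L,
\end{equation}
where the last bound follows from the first by packing unit cubes. Let $r=\lceil2\theta\rceil$, an absolute constant.

\begin{lemma}\label{lem:cover}
For every tower field $K$ of degree $L$ and every $y\in\R^L$, there is $x\in\OO_K$ with $|\sigma_j(x)-y_j|\le r$ for all $j$.
\end{lemma}

\begin{proof}
We use the standard method of Poisson summation. Let $\Lambda\subseteq\R^L$ be the image of $\OO_K$. The dual lattice $\Lambda^*$ is the image of the inverse different, which has norm $\theta^{-L}$. Hence every non-zero $z\in\theta\Lambda^*$ satisfies $\prod_j|z_j|\ge1$. In particular, each cube $w+[0,1)^L$ with $w\in\Z^L$ contains at most one point of $\theta\Lambda^*$.

Let $f$ be the fourfold convolution of the uniform density on $[-\theta/2,\theta/2]^L$. It is continuous and vanishes outside $[-r,r]^L$, and $\hat f(0)=1$. For non-zero $z\in\theta\Lambda^*$,
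\[
|\hat f(z/\theta)|=\prod_j\Big(\frac{\sin\pi z_j}{\pi z_j}\Big)^4\le\pi^{-2L}\prod_j\min\{1,(\pi z_j)^{-2}\}.
\]
Summing cube by cube, these values add up to at most
\[
\pi^{-2L}\Big(2+2\sum_{l\ge1}(\pi l)^{-2}\Big)^L=\Big(\frac7{3\pi^2}\Big)^L<1 .
\]
So the Fourier series of $y\mapsto\sum_{\lambda\in\Lambda}f(y-\lambda)$ converges absolutely, and its constant term outweighs all the others together. This function is therefore positive everywhere.
\end{proof}

\begin{lemma}\label{lem:field}
Given integers $L_0\ge1$ and $B\ge2$, one can compute in time $B^{O(L_0)}$ a tower field $K$ of degree between $L_0$ and $2L_0$, and the set $\OO_K(B)$.
\end{lemma}

\begin{proof}
Let $K$ be a tower field of degree $L$, and let $x\in\OO_K(B)$. Subdivide the segment from $0$ to the image of $x$ into steps of length at most $1$, and round the intermediate points by Lemma~\ref{lem:cover}. This joins $0$ to $x$ inside $\OO_K(B+r)$ by steps from $\OO_K(3r)$. Hence $\OO_K(3r)$ generates the group $\OO_K$. By~\eqref{eq:norm}, it also yields $\OO_K(B)$ by breadth-first search in $B^{O(L)}$ field operations.

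Starting from $K_0$, we double the degree repeatedly. Suppose that $K$ and $\OO_K(3r)$ are known. List the $2^{O(L)}$ monic quadratic polynomials with coefficients in $\OO_K(9r^2)$. For each one that is irreducible and has totally positive discriminant, form the extension $K'$ that it defines, and collect the roots in $K'$ of all the listed polynomials. Accept $K'$ if these roots span a lattice of rank $2L$ and discriminant $(\disc K)^2$.

If $K'$ is a tower field that is quadratic over $K$, then every element of $\OO_{K'}(3r)$ is a root of a listed polynomial, namely its characteristic polynomial over $K$. These elements generate $\OO_{K'}$. So $K'$ is tried and accepted, and $\OO_{K'}(3r)$ is found among the roots. Conversely, an accepted field is totally real and has $\disc K'\le(\disc K)^2$. It is thus unramified over $K$, and is a tower field.

Each field is generated by $O(\log L)$ algebraic integers with bounded conjugates. So it has an integral primitive element $x$ with $\|x\|=L^{O(1)}$, and we represent the field by the minimal polynomial of $x$. All elements that occur then have length polynomial in $L\log B$. Arithmetic, factoring of polynomials, comparison of real conjugates, and computation of lattice bases take polynomial time~\cite{Len92}.
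\end{proof}

\begin{lemma}\label{lem:pack}
For every $h\ge1$ there is a constant $C_h$ with the following property. Given $H,L_0\ge1$, one can compute a map $e$ from $\{0,1\}^{L_0}$ to the positive integers, and a set $\TT\subseteq\Z$, such that
\[
P(e(w_1),\dots,e(w_l))\in\TT\quad\Longleftrightarrow\quad P(w_1[j],\dots,w_l[j])=0\text{ for all }j\in[L_0].
\]
This holds for all $w_1,\dots,w_l\in\{0,1\}^{L_0}$ and every homogeneous polynomial $P$ of degree $h$ whose coefficients are non-negative integers with sum at most $H$. The running time, $|\TT|$, and the absolute values of all the integers produced are at most $(2H)^{C_hL_0}$.
\end{lemma}

\begin{proof}
Take $K$ from Lemma~\ref{lem:field}, and pad the vectors with zeros up to its degree $L$. Let $B=2^{h+1}(2r+1)H$. By Lemma~\ref{lem:cover}, for each $w$ there is $\bar w\in\OO_K(2B)$ with
\[
Bw[j]+1\le\sigma_j(\bar w)\le Bw[j]+2r+1\qquad\text{for all }j .
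\]
We find it by exhaustive search.

Let $\zeta=P(\bar w_1,\dots,\bar w_l)$. If $P$ vanishes at coordinate $j$, then every monomial has a factor $\bar w$ with $w[j]=0$, and so
\[
0\le\sigma_j(\zeta)\le H(2r+1)(2B)^{h-1}<B^h/2 .
\]
Otherwise $\sigma_j(\zeta)\ge B^h$. Thus $P$ vanishes at all coordinates if and only if $\zeta\in\OO_K(B^h/2)$.

In every case $\|\zeta\|\le U:=H(2B)^h$. Put $G=(2U)^L$. By~\eqref{eq:norm}, every $\tau\in\OO_K(B^h/2)$ other than $\zeta$ satisfies $|\sigma_1(\zeta)-\sigma_1(\tau)|\ge1/G$. Let $Q=4GhH(3B)^{h-1}$ and $e(w)=\lceil Q\sigma_1(\bar w)\rceil$. Changing one factor of a monomial at a time gives
\[
\big|Q^{-h}P(e(w_1),\dots,e(w_l))-\sigma_1(\zeta)\big|\le\frac{hH(3B)^{h-1}}Q=\frac1{4G}.
\]
So we may take for $\TT$ the set of integers $T$ such that $|Q^{-h}T-\sigma_1(\tau)|\le1/(4G)$ for some $\tau\in\OO_K(B^h/2)$. The bounds follow from Lemma~\ref{lem:field}, since for fixed $h$ we have $B=O(H)$ and $Q=(2H)^{O(L)}$.
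\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Suppose that, for some $\varepsilon\in(0,1/2]$, such an algorithm exists for infinitely many $d$. Fix $k$, and apply Lemma~\ref{lem:sparse} with $\varepsilon/4$ to obtain $\Delta$. Let $\Psi$ be a $k$-CNF with $M$ variables, each occurring in at most $\Delta$ clauses. We may assume that no clause is empty or contains a variable twice. We shall decide $\Psi$ in time $2^{(1-\varepsilon/2)M}\mathrm{poly}(M)$. This solves $k$-SAT in time $2^{(1-\varepsilon/4)M}\mathrm{poly}(M)$ for every $k$, contradicting SETH.

Choose one of the given values of $d$ that is large in terms of $k$, $\Delta$, and $\varepsilon$. We may assume that $M\ge d$. Put
\[
\chi=k\Delta,\qquad W=\lceil d^{1/3}\rceil,\qquad d'=d-5\chi W^2 .
\]

\smallskip\noindent\emph{Groups, cells, and batches.}
Colour the Boolean variables greedily with $\chi$ colours, so that the variables of each clause have different colours. Divide each colour class into \emph{groups} of at most $\lceil M/d'\rceil$ variables, using at most $d'+\chi$ groups in all. Distribute the groups of colour $j$ evenly over $W$ \emph{cells} $X_{j1},\dots,X_{jW}$. Each cell then holds at most $4M/W$ variables.

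Divide the clauses into \emph{batches} of at most $W$ clauses, so that no two clauses of a batch meet the same cell. A clause shares a cell with at most $4k\Delta M/W$ others, and at most $\Delta M/W$ batches can be full. A greedy assignment therefore needs at most
\[
L_0=\lfloor(4k+1)\Delta M/W\rfloor+1
\]
batches. For each batch $b$ and each $j\in\{0,\dots,\chi\}$, choose an injection $\nu_{bj}$ from the batch into $[W]$, such that $\nu_{bj}(c)=i$ whenever the clause $c$ meets $X_{ji}$. For $j=0$ the injection is arbitrary.

\smallskip\noindent\emph{A polynomial that counts false clauses.}
Define vectors in $\{0,1\}^{L_0}$, indexed by the batches, as follows.
\begin{itemize}
\item $\lambda_{ji'i}[b]=1$ if some clause $c$ of batch $b$ has $\nu_{b,j-1}(c)=i'$ and $\nu_{bj}(c)=i$.
\item $\iota_{ji}[b]=1$ if no clause of batch $b$ meets $X_{ji}$.
\item For a group $\Gamma$ and a truth assignment $a$ on $\Gamma$, $w_\Gamma(a)[b]=1$ if $a$ makes a literal of some clause of batch $b$ false.
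\end{itemize}
Treat $\lambda_{ji'i}$, $\iota_{ji}$, and $w_\Gamma$ as indeterminates. Set $y_{0i}=1$ and, for $j=1,\dots,\chi$,
\begin{equation}\label{eq:circuit}
x_{ji}=\sum_{i'\in[W]}\lambda_{ji'i}\,y_{j-1,i'},\qquad
y_{ji}=\iota_{ji}\,x_{ji}+\sum_{\Gamma\subseteq X_{ji}}w_\Gamma\,x_{ji},\qquad
P=\sum_{i\in[W]}y_{\chi i}.
\end{equation}
The polynomial $P$ is homogeneous of degree $h=2\chi$. Its coefficients are non-negative, with sum at most $H=d^{2\chi+1}$.

Fix a truth assignment, and evaluate~\eqref{eq:circuit} at coordinate $b$. We claim that $y_{ji}=1$ if $i=\nu_{bj}(c)$ for a clause $c$ of the batch whose literals of colours at most $j$ are all false, and that $y_{ji}=0$ otherwise, for $j\ge1$. Indeed, $x_{ji}=0$ outside the image of $\nu_{bj}$. For $i=\nu_{bj}(c)$ we have $x_{ji}=y_{j-1,i'}$ with $i'=\nu_{b,j-1}(c)$, and no other clause of the batch meets $X_{ji}$. The factor $\iota_{ji}+\sum_\Gamma w_\Gamma$ is then $0$ if $c$ has a true literal of colour $j$, and $1$ otherwise. The claim follows by induction.

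Hence, at coordinate $b$, the polynomial $P$ counts the false clauses of batch $b$. Take $e$ and $\TT$ from Lemma~\ref{lem:pack}. A truth assignment satisfies $\Psi$ if and only if $P$ takes a value in $\TT$ when every vector is replaced by its image under $e$.

\smallskip\noindent\emph{The instances.}
For $T\in\TT$ we build an instance $\phi_T$ that carries out this integer computation. It has one variable constrained to equal $1$, which serves as every $y_{0i}$, and one variable for each partial sum in~\eqref{eq:circuit}. The first term of a sum gives an equation $z'=cx$ with a fixed positive integer $c$. Every further term gives a constraint
\[
R_E(x,z,z')\colon\qquad x\ge1\ \text{ and }\ z'=z+cx\ \text{ for some }c\in E .
\]
For the term containing $w_\Gamma$, the set $E$ consists of the numbers $e(w_\Gamma(a))$ for all truth assignments $a$ on $\Gamma$. For every other term it consists of one positive integer. Finally, the variable holding $P$ must equal $T$. Each constraint is a summand with cost $0$ where it holds and $+\infty$ elsewhere.

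The condition $x\ge1$ makes the $|E|$ pieces of $R_E$ disjoint. It excludes no computation, since all computed values are positive integers. Each $w_\Gamma$ occurs in exactly one term of~\eqref{eq:circuit}, so any choice of pieces comes from a single truth assignment. Therefore $\Psi$ is satisfiable if and only if $\phi_T$ is feasible for some $T\in\TT$.

The number of variables is at most $1+\chi W^2+\chi W+(d'+\chi)+W<d$, and we add unused variables to reach $d$. The length of $\phi_T$ is $n\le2^{M/d'}\mathrm{poly}(M)$.

\smallskip\noindent\emph{Running time.}
The binary logarithms of $|\TT|$ and of the time spent in Lemma~\ref{lem:pack} are at most
\[
C_hL_0\log_2(2H)=O\big((M/d^{1/3}+1)\log d\big),
\]
where the constant depends only on $k$ and $\Delta$. For large $d$ this is at most $\varepsilon M/4$, and also $(1-\varepsilon)d/d'\le1-3\varepsilon/4$. So all the instances are constructed and decided in time
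\[
2^{\varepsilon M/4}\cdot2^{(1-3\varepsilon/4)M}\,\mathrm{poly}(M)=2^{(1-\varepsilon/2)M}\,\mathrm{poly}(M).
\]
If the assumed algorithm is randomised, we repeat each call $O(M)$ times and take the majority.

For the statement on attainment, let $z$ be the variable holding $P$, and let $y$ be an unused variable. Replace the constraint $z=T$ by the cost function that equals $y$ on the two pieces $\{y>0\}$ and $\{y=0,\ z=T\}$, and $+\infty$ elsewhere. The new instance has infimum $0$, and attains it if and only if $\phi_T$ is feasible.
\end{proof}

\section{Conclusion and Future Work}

We have located the arity at which visiting all faces becomes essentially optimal. Under SETH, the best exponent for $d$ variables is $(1-o(1))d$ from arity three on. For arity two it is at most $(1-\delta)d+O(1)$, unconditionally. This threshold holds for feasibility, for optimisation when the non-unary costs are step functions, and for optimisation when the non-unary constraints are homogeneous.

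One case remains open: computing the infimum of a binary instance that has both non-constant pieces and arbitrary boundary lines. The obstacle is a vertex whose equations form one long cycle. Then all three parts have an exit, and comparing two items involves the slope of $g_{uv}$, which depends on $u$ and $v$ jointly. Part~2 of Lemma~\ref{lem:planes} without the hypothesis on $g_{uv}$ would settle this case. It would also be interesting to remove the randomness from our algorithms, and to find the best constant in place of $0.97$, which we have not tried to optimise.

\end{document}
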